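# How Many Measurements Over-Parameterized Gradient Descent Needs in Matrix Sensing: The Pauli Basis and the Exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm minimization recovers an $n\times n$ matrix of rank $r$ from $\tilde O(nr)$ random coefficients in any incoherent basis. For such measurements, existing convergence rates for randomly initialized gradient descent (GD) require at least $nr^2\,\mathrm{poly}(\kappa)$ coefficients, where $\kappa$ is the condition number.

We first consider the Pauli basis of quantum state tomography. We prove that unregularized, over-parameterized GD from a small random initialization needs only $\tilde O(nr)$ measurements and $\tilde O(\kappa)$ iterations, and attains a nearly minimax error under noise. The sample size is independent of the width and depends on $\kappa$ only through logarithms.

Next, we prove the same guarantee in every incoherent basis from $\tilde O(nr^{3/2})$ measurements, using orthogonal initialization. In both settings GD follows the trajectory it would take with complete data. For this property, we show that the exponent $3/2$ is optimal over all bases. Finally, one truncation step gives exact linear convergence in the noiseless case.

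## 1 Introduction

In matrix sensing, one observes

$$y_i=\langle A_i,M^\star\rangle+\xi_i,\qquad i=1,\dots,m,$$

where $M^\star\in\mathbb R^{n\times n}$ has unknown rank $r$ and $\xi_i$ is noise. The standard nonconvex method runs GD from a small initialization on

$$\mathcal L(F,G)=\frac1{2m}\sum_{i=1}^m\big(y_i-\langle A_i,FG^\top\rangle\big)^2,\qquad F,G\in\mathbb R^{n\times k}.\tag{1}$$

Xiong, Ding and Du (2024) studied what over-parameterization ($k>r$) does to the speed of this method. Their analysis assumes a restricted isometry property (RIP) with a rank-dependent constant, which costs about $nk^2r$ measurements. The theorem of Soltanolkotabi, Stöger and Xie (2023), which handles their initial phase, costs about $nr^2\kappa^6$. However, $M^\star$ has fewer than $2nr$ degrees of freedom. This paper asks how much of the excess is real when the $A_i$ are drawn from a fixed basis.

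### 1.1 Setting 1: Pauli Measurements

Here the $A_i$ are random tensor products of Pauli matrices, as in low-rank quantum state tomography (Gross et al., 2010). Stöger and Zhu (2025) obtained linear rank dependence for spectrally initialized GD with Gaussian measurements. Their proof uses orthogonal invariance, which Pauli measurements lack.

**Contribution 1: Nearly Optimal Sample Complexity in the Pauli Basis.**

**Theorem 1 (Informal).** *Fix any rank-$r$ matrix $M^\star$ and any width $k\ge\tilde\Omega(r)$. With $\tilde O(nr)$ random Pauli measurements, GD from a small Gaussian initialization reaches relative error $\varepsilon$ in $\tilde O(\kappa)$ iterations, with high probability. With noise of size $\nu$, it reaches Frobenius error $\tilde O(\nu\sqrt{nr/m})$.*

The tilde hides powers of $\log(n\kappa/\varepsilon)$. The width may be so large that most global minimizers of (1) are far from $M^\star$.

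**Technical Insight.** RIP bounds the sampling error at the current iterate through a Frobenius norm, which loses a factor $\sqrt r$. We instead expand the whole trajectory as a power series in the randomness and bound each term in spectral norm. For Pauli measurements, the moments of a term are sums over self-dual binary codes. Self-duality allows each sum to be written as a product of operators whose norms we can bound.

### 1.2 Setting 2: Measurements in an Arbitrary Basis

Convex recovery works in every orthogonal basis whose elements have small spectral norm (Gross, 2011; Liu, 2011). The trajectory of GD is more sensitive to the basis.

**Contribution 2: The Exponent $3/2$, with a Matching Lower Bound.**

**Theorem 2 (Informal).** *In every incoherent basis, $\tilde O(nr^{3/2})$ measurements suffice for GD from a small orthogonal initialization to follow its complete-data trajectory and recover $M^\star$. In some incoherent basis, GD leaves that trajectory when $nr\ll m\ll nr^{3/2}$.*

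**Technical Insight.** Each measurement changes its own residual by a fraction of order $nr/m$. If this fraction varies across the basis, the gradient acquires a bias, and a factor $\sqrt r$ of that bias can concentrate in one direction. Theorem 1 shows that this cannot happen in the Pauli basis.

**Contribution 3: Exact Convergence.**

**Theorem 3 (Informal).** *Without noise, discarding the negligible singular values at one iteration makes GD converge linearly to $M^\star$ in both settings. The sample size is then independent of the final accuracy.*

## 2 Related Work

Table 1 lists the closest results, omitting logarithms.

| Work | Method | Measurements | Initialization | Samples |
|---|---|---|---|---|
| Gross (2011), Liu (2011) | nuclear norm | any incoherent basis | none | $nr$ |
| Stöger and Zhu (2025) | GD, PSD, $k=r$ | Gaussian | spectral | $nr\kappa^2$ |
| Soltanolkotabi et al. (2023) | GD, $k\ge r$ | via RIP | random | $nr^2\kappa^6$ |
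| Xiong et al. (2024) | GD, $k\ge r$ | via RIP | random | $nk^2r\,\mathrm{poly}(\kappa)$ |
| Theorem 6 | GD, $k\ge\tilde\Omega(r)$ | Pauli | random | $nr$ |
| Theorem 7 | GD, $k=2n$ | any incoherent basis | orthogonal | $nr^{3/2}$ |

*Table 1: Sample complexities for low-rank recovery.*

**Small Initialization.** Li, Ma and Zhang (2018) and Stöger and Soltanolkotabi (2021) split the iterate into a signal and a small remainder. We use a version of that splitting, together with the symmetrization used by Soltanolkotabi et al. (2023). Jin et al. (2023) proved incremental learning under RIP. Ma and Fattahi (2024) treated matrix completion.

**Linear Dependence on the Rank.** For Gaussian measurements, such bounds are also known for scaled GD (Li and Huang, 2026) and Riemannian Gauss–Newton (Wu et al., 2026). Cai, Lu and You (2026) obtain them for Riemannian matrix completion with a multiscale initialization.

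Under constant RIP, one can warm-start with projected gradient steps on full matrices (Tu et al., 2016). One can also use landscape results (Ge, Jin and Zheng, 2017). These need RIP at the search rank and give no iteration bound for unperturbed GD.

**Proof Techniques.** Several of our tools have well-known precedents.

- Moment bounds for truncated expansions go back to the dual certificates of Candès and Tao (2010).
- Mingo and Speicher (2012) bound graph sums by writing them as operator products.
- The link between Clifford invariants and self-dual codes is developed by Nebe, Rains and Sloane (2001) and Gross, Nezami and Walter (2021).
- The state spaces in Appendix B form the minimal trellis of a code (Forney, 1988).
- Bias thresholds with exponent $3/2$ also occur in regression (Mammen, 1989).

## 3 Preliminaries

**Notation.** The spectral norm is $\|\cdot\|$. The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants. Write $M^\star=U_\star\Sigma V_\star^\top$ with $\Sigma=\mathrm{diag}(\sigma_1\ge\dots\ge\sigma_r>0)$. By rescaling, we assume $\sigma_1=1$, so $\kappa=1/\sigma_r$.

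**Measurements.** An orthogonal basis of $\mathbb R^{n\times n}$ is *$\mu$-incoherent* if its elements satisfy $\|A\|_F=n$ and $\|A\|^2\le\mu n$. The pairs $(A_i,\xi_i)$ are i.i.d., with $A_i$ uniform on the basis, $\mathbb E[\xi_i\mid A_i]=0$ and $|\xi_i|\le\nu$. Thus $\mathbb E\langle A_i,Y\rangle A_i=Y$.

**Lemma 4 (Liu, 2011, Theorem 2.1).** *If $m\ge C\mu nr\log^6n$, then with probability $1-\exp(-\Omega(m/(\mu nr\log^6n)))$, every $Y$ of rank at most $2r$ satisfies*

$$\tfrac12\|Y\|_F^2\le\frac1m\sum_i\langle A_i,Y\rangle^2\le2\|Y\|_F^2.$$

**Pauli Basis.** Let $n$ be a power of two, and index coordinates by $\mathbb F=\mathbb F_2^{\log_2n}$. The real Pauli matrix with label $(x,z)\in\mathbb F^2$ is

$$W_{x,z}(a,b)=\mathbf 1[a=b+x]\,(-1)^{z\cdot b}.$$

The matrices $\sqrt n\,W_{x,z}$ form a $1$-incoherent basis.

**Gradient Descent.** With $R_t=\frac1m\sum_i(y_i-\langle A_i,F_tG_t^\top\rangle)A_i$, the iteration is

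$$F_{t+1}=F_t+\eta R_tG_t,\qquad G_{t+1}=G_t+\eta R_t^\top F_t,\qquad \begin{pmatrix}F_0\\G_0\end{pmatrix}=\alpha\Omega .$$

In *Gaussian initialization*, $\Omega$ has independent $\mathcal N(0,1/k)$ entries. In *orthogonal initialization*, $k=2n$ and $\Omega=I$.

Fix an accuracy $\varepsilon\in(0,1)$ and put $\ell=\lceil\log(2/\alpha^2)\rceil$. For a small absolute constant $c_0$, we assume throughout that

$$\alpha\le c_0(\varepsilon/n)^3,\qquad \alpha^2\le\sigma_r,\qquad \alpha^2\le\eta\le\ell^{-26},\qquad \varepsilon\ge\ell^{44}\nu\sqrt{\mu n/m}.\tag{2}$$

In particular, $\ell$ exceeds any absolute constant we need, and one can take $\ell=O(\log(n\kappa/\varepsilon))$. We have not optimized the powers of $\ell$.

**The Ideal Trajectory.** With complete data, the singular values are learned according to

$$w_{0,i}=\alpha^2/2,\qquad w_{t+1,i}=\big(1+\eta(\sigma_i-w_{t,i})\big)^2w_{t,i}.$$

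Put $w_t=\mathrm{diag}(w_{t,1},\dots,w_{t,r})$, and $w_{t,i}=0$ for $i>r$. Define

$$\bar t=\frac{\eta t}\ell,\qquad \theta_t=\frac{e^{-\sigma_r\bar t/2}}{1+\bar t}+\varepsilon,\qquad T_0=\frac\ell\eta\min\Big\{\frac1\varepsilon,2\kappa\ell\Big\},\qquad T=\frac{\ell^2}{\eta\varepsilon}.$$

**Definition 5.** GD *tracks the ideal trajectory* if, for all $t\le T$ and all $i$,

$$\|F_tG_t^\top-U_\star w_tV_\star^\top\|\le\frac{\theta_t}\ell,\qquad |\sigma_i(F_tG_t^\top)-w_{t,i}|\le\frac{w_{t,i}}\ell+\ell n\alpha .$$

Appendix A.1 shows that $\|\Sigma-w_t\|\lesssim\theta_t$. Also, $\theta_t\le2\varepsilon$ for $t\ge T_0$, and $\ell n^2\alpha\le\varepsilon$. Tracking therefore implies, for $T_0\le t\le T$,

$$\|F_tG_t^\top-M^\star\|\lesssim\varepsilon,\qquad \|F_tG_t^\top-M^\star\|_F\lesssim\sqrt r\,\varepsilon,\qquad \|F_tG_t^\top-M^\star\|_*\lesssim r\varepsilon.\tag{3}$$

## 4 Convergence under Pauli Measurements

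**Theorem 6.** *Fix $M^\star$, use the Pauli basis and Gaussian initialization, and assume (2). If*

$$m\ge nr\,\ell^{88}\qquad\text{and}\qquad k\ge r\,\ell^{88},$$

*then with probability at least $1-\alpha$, GD tracks the ideal trajectory. In particular, (3) holds.*

**Optimality.** The sample size matches the number of degrees of freedom up to logarithms. The largest allowed step size gives $T_0=\tilde O(\kappa)$. The smallest allowed $\varepsilon$ gives Frobenius error $\tilde O(\nu\sqrt{nr/m})$. Up to logarithms, this is the minimax rate known for Gaussian noise (Candès and Plan, 2011).

**Quantum State Tomography.** For a complex density matrix $\varrho$ of rank $r$, take

$$M^\star=\begin{pmatrix}\mathrm{Re}\,\varrho&-\mathrm{Im}\,\varrho\\ \mathrm{Im}\,\varrho&\mathrm{Re}\,\varrho\end{pmatrix}.$$

This matrix has rank $2r$ and the same condition number. Each of its real Pauli coefficients is either identically zero or $\pm2$ times a Pauli expectation of $\varrho$. Hence $\tilde O(nr)$ expectation values suffice for GD.

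If each $y_i$ comes from a single copy of $\varrho$, then $\nu=O(\sqrt n)$. By (3), GD reaches trace-norm error $\delta$ from $\tilde O(n^2r^2/\delta^2)$ copies. This matches the convex estimators of Flammia et al. (2012) up to logarithms.

### 4.1 Proof Sketch of Theorem 6

The iterates are polynomials in three centered random objects: the sampling error operator, the noise, and $\Omega\Omega^\top-I$. We call the relevant monomials *words*. The proof has three parts.

1. We give a word of degree $j$ the weight $\gamma^j$, where $\gamma=\ell^{-31}$. GD is stable in the resulting normed algebra (Appendix A.3). This part uses no probability.
2. Each word of degree $j\le4\ell^3$ has spectral norm $O((\gamma/4)^j)$ in a high moment (Appendix B). This is the only part that uses the Pauli structure.
3. The series truncated at degree $\ell^3$ satisfies the GD recursion up to an error of order $2^{-\ell^3}$. GD amplifies errors by at most $e^{O(\ell^2)}$, so the truncation approximates the true iterates (Appendix A.4).

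## 5 Convergence in an Arbitrary Basis

### 5.1 Upper Bound

**Theorem 7.** *Fix $M^\star$ and any $\mu$-incoherent basis, use orthogonal initialization, and assume (2). If $m\ge\mu nr^{3/2}\ell^{88}$, then with probability at least $1-\alpha$, GD tracks the ideal trajectory. In particular, (3) holds.*

The proof changes only part 2 above. Appendix C supplies the replacement.

### 5.2 Lower Bound

**Theorem 8.** *Let $r/2$ be a power of four, and let $n\ge2r$ be a power of two. There are a $2$-incoherent basis and a rank-$r$ matrix $M^\star$ with the following property. Assume (2) with $\nu=0$, $\varepsilon=n^{-3}$ and $\eta\le n^{-10}$, and use orthogonal initialization. If*

$$nr\ell\le m\le nr^{3/2}/\ell^2,$$

*then with probability at least $0.9$, GD does not track the ideal trajectory.*

Thus the exponent in Theorem 7 cannot be lowered. Theorem 8 concerns the trajectory, and it does not exclude eventual recovery by a different route. The proof is in Appendix D.

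## 6 A Simple Method with Exact Convergence

The bound (3) stops at accuracy $\varepsilon$. At much finer accuracy, the redundant directions can cause the slowdown described by Xiong et al. (2024). As in their accelerated method, one modified step removes the problem.

At time $t_0=\lceil T_0\rceil$, keep only the singular values of $F_{t_0}G_{t_0}^\top$ that exceed $\sqrt\alpha$. If the truncated SVD is $U'\Sigma'V'^\top$, continue GD from $(U'\Sigma'^{1/2},V'\Sigma'^{1/2})$. This step does not use $r$.

**Theorem 9.** *In the setting of Theorem 6 or 7, let $\nu=0$ and $\varepsilon=c_0\sigma_r/n^3$. With probability at least $1-2\alpha$, the modified iterates satisfy*

$$\|F_tG_t^\top-M^\star\|_F^2\le(1-c\eta\sigma_r)^{t-t_0}\qquad\text{for all }t\ge t_0,$$

*where $c>0$ is an absolute constant.*

The proof is in Appendix E.

## 7 Conclusion

With Pauli measurements, over-parameterized GD matches the sample complexity of convex recovery up to logarithms. Over all incoherent bases, following the complete-data trajectory takes $nr^{3/2}$ measurements, again up to logarithms.

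The powers of $\ell$ are large, so these results describe scaling rather than practical sample sizes. We leave open the case $k=r$, and whether GD always recovers $M^\star$ eventually between the two thresholds.

# Appendix

## A Proof of Theorems 6 and 7

### A.1 Preliminaries

**The Ideal Trajectory.** Put $\Lambda_t=w_t^{1/2}$ and $h_t=\Sigma-w_t$. On $[0,1]$, the map $\lambda\mapsto\lambda+\eta\lambda(\sigma-\lambda^2)$ increases in both $\lambda$ and $\sigma$. Hence $w_{t,i}$ increases in $t$, is nonincreasing in $i$, and stays below $\sigma_i$.

Since $h_{t+1,i}\le(1-2\eta w_{t,i})h_{t,i}$, the ratio $w_{t,i}/h_{t,i}$ grows by a factor of at least $1+2\eta\sigma_i$ per step. Therefore

$$h_{t,i}\le\sigma_i\min\{1,e^{\ell-\eta\sigma_it}\}\le\sigma_ie^{1-\sigma_i\bar t}\le2e\,\theta_t.$$

Summing $\theta_t$ and differentiating $\log\theta_t$ in $\bar t$ give the other two bounds in

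$$\|h_t\|\lesssim\theta_t,\qquad \sum_{t\le T}\eta\theta_t\lesssim\ell^2,\qquad \log\frac{\theta_t}{\theta_{t+1}}\le\frac{\eta(\sigma_r+\theta_t)}\ell.\tag{4}$$

**Symmetrization.** Let $J=\mathrm{diag}(I_n,-I_n)$ and $\mathcal S(Y)=Y-JYJ$. Define

$$X_t=\frac1{\sqrt2}\begin{pmatrix}F_t\\G_t\end{pmatrix},\qquad Q=\frac1{\sqrt2}\begin{pmatrix}U_\star\\V_\star\end{pmatrix},\qquad \bar Q=JQ.$$

Note that $Q^\top\bar Q=0$. Put $\Gamma=\Omega\Omega^\top$ and $\mathcal E(Y)=\frac1m\sum_i\langle A_i,Y\rangle A_i-Y$. The three random objects are

$$\Xi=\Gamma-I,\qquad \mathcal H(Y)=\begin{pmatrix}0&\mathcal E(Y_{12})\\ \mathcal E(Y_{21}^\top)^\top&0\end{pmatrix},\qquad \mathcal N=\frac1{m\varepsilon}\sum_i\xi_i\begin{pmatrix}0&A_i\\A_i^\top&0\end{pmatrix}.$$

With $\alpha_0=\alpha/\sqrt2$, we have $X_t=\Phi_t\Omega$, where $\Phi_0=\alpha_0I$ and

$$\begin{aligned}\Phi_{t+1}&=(I+\eta H_t)\Phi_t,& H_t&=E_t+\mathcal H(E_t)+\varepsilon\mathcal N,\\ E_t&=\mathcal S(Q\Sigma Q^\top-S_t),& S_t&=\Phi_t\Gamma\Phi_t^\top .\end{aligned}\tag{5}$$

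### A.2 Words and Series

A *constant* is a deterministic $2n\times2n$ matrix of rank at most $r$ and norm at most one. *Words* and *thin words* are generated by three rules.

- The matrices $I$ and $\mathcal N$ are words. Constants are thin words.
- A product of words is a word. It is thin if one of its factors is thin.
- If $E$ and $E'$ are thin, then $\mathcal H(E)$ is a word and $E\,\Xi\,E'$ is a thin word.

The *degree* of a word is the number of letters $\mathcal H,\mathcal N,\Xi$ in it. Every thin word has rank at most $r$. Set

$$\gamma=\ell^{-31},\qquad \beta=\ell^{-44},\qquad p=2\ell^2.$$

**Proposition 10.** *In the setting of Theorem 6 or 7, every word $\mathsf w$ of degree $j\le4\ell^3$ satisfies $(\mathbb E\|\mathsf w\|^p)^{1/p}\le2(\gamma/4)^j$.*

This is proved in Appendices B and C. Until Appendix A.4, we treat $\mathcal E,\mathcal N,\Xi$ as formal variables.

For a homogeneous polynomial $Y_j$ in the span of the words of degree $j$, define

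$$|Y_j|=\gamma^j\inf\Big\{\sum_a|c_a|:\ Y_j=\sum_ac_a\mathsf w_a\Big\}.$$

Define $|Y_j|_\flat$ in the same way, using only thin words. These are norms, because words of a given degree are uniformly bounded on bounded inputs.

For a series $Y=\sum_jY_j$, sum the norms over $j$. The series of finite norm form a Banach algebra. From the rules and $I=\sum_ae_ae_a^\top$, we obtain

$$\begin{gathered}|YY'|\le|Y||Y'|,\qquad |YY'|_\flat\le|Y|_\flat|Y'|,\qquad |Y|\le|Y|_\flat\le2n|Y|,\\ |\mathcal H(Y)|\le\gamma|Y|_\flat,\qquad |Y\Xi Y'|_\flat\le\gamma|Y|_\flat|Y'|_\flat,\qquad |\mathcal N|\le\gamma .\end{gathered}$$

Transposition and conjugation by $J$ preserve both norms. Series of sizes $2n\times r$, $r\times2n$ and $r\times r$ are identified with $YQ^\top$, $QY$ and $QYQ^\top$, respectively. For these, the two norms coincide.

Let $\bar\Sigma=Q\Sigma Q^\top+\bar Q\Sigma\bar Q^\top$. For $i\le r$, let $\Pi_i$ project onto the $i$th columns of $Q$ and $\bar Q$. Put $\Pi_{r+1}=I-\sum_{i\le r}\Pi_i$ and $\sigma_{r+1}=0$. Any combination of the $\Pi_i$ is a combination of $I$ and two constants, which gives

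$$\Big|\sum_ic_i\Pi_i\Big|\le5\max_i|c_i|.$$

The *multiplier* with kernel $\mathsf k$ is the map $Y\mapsto\sum_{i,j}\mathsf k(i,j)\Pi_iY\Pi_j$.

**Lemma 11.** *If each row of $\mathsf k$ is nonnegative and unimodal, then its multiplier has norm $O(\ell\max\mathsf k)$ in both norms.*

*Proof.* A unimodal row is an integral of indicators of intervals, so it suffices to treat the kernels $\mathbf 1[j\le l(i)]$. Splitting initial segments into dyadic intervals writes such a kernel as a sum of $O(\ell)$ kernels $\mathbf 1[f(i)=g(j)]$. Each of these equals $\mathbb E[s_{f(i)}s_{g(j)}]$ for independent random signs $s$. Its multiplier therefore has norm at most $25$. ∎

### A.3 Stability of the Series

Set $\zeta=\ell^{-26}$, $\upsilon=\ell^{-20}$ and $V_t=\mathcal S(S_t-Qw_tQ^\top)$.

**Proposition 12.** *For every $t\le T$, there is a decomposition*

$$\Phi_t=L_t\Lambda_tO_t+\alpha_0K_t,\qquad L_t=Q+Z_t,$$

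*such that $Q^\top Z_t$ is lower triangular, $O_t\Gamma O_t^\top=I_r$, $Q^\top K_t=0$, and*

$$|Z_t|\le\zeta,\qquad |V_t|_\flat\le\upsilon\theta_t,\qquad |O_t-Q^\top|+|K_tQ|\le\ell^{-16},\qquad |K_t|\le4.\tag{6}$$

*Proof.* Let $\mathrm{up}$ take the strictly upper triangular part of an $r\times r$ series. Let $\mathrm{low}$ take the strictly lower part plus half the diagonal. By Lemma 11, both maps have norm $O(\ell)$.

At $t=0$, solve $b=\mathrm{low}(Q^\top\Xi Q-bb^\top)$ by contraction. Then $|b|\lesssim\ell\gamma$ and $(I+b)(I+b)^\top=Q^\top\Gamma Q$. Take

$$Z_0=Qb,\qquad O_0=(I+b)^{-1}Q^\top,\qquad K_0=I-QQ^\top.$$

We also have $|V_0|_\flat\lesssim n^2\alpha^2$, so (6) holds.

Assume the claim up to time $t$. We drop the time index and use a prime for the next time. Every one-step identity below also holds at earlier times.

**Step 1: Consequences of (6).** Put $H^0=QhQ^\top-\bar Qh\bar Q^\top$. Then $E=H^0-V$ and $H=H^0+D$, where

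$$D=N-V,\qquad N=\mathcal H(E)+\varepsilon\mathcal N,\qquad |N|\lesssim\gamma\theta,\qquad |D|\lesssim\upsilon\theta .$$

The decomposition of $\Phi$ and assumption (2) give

$$S=LwL^\top+\tau,\qquad |\tau|_\flat\lesssim n\alpha\le\ell^{-100}\theta.\tag{7}$$

Let $\rho=\ell^3\theta$ and $Y=(\bar\Sigma+\rho)^{-1}Zw$. Multiply

$$V=\mathcal S(ZwL^\top+QwZ^\top+\tau)$$

by $(\bar\Sigma+\rho)^{-1}$ on the left and by $Q$ on the right. The matrix $\bar\Sigma$ commutes with $J$, and $\mathcal S(YL^\top)Q=Y+O(\zeta|Y|)$. Hence $|Y|\lesssim\upsilon\theta/\rho+\zeta\lesssim\ell^3\zeta$.

Write $\mathcal F(a)$ for any series $(\bar\Sigma+\rho)f_1+f_2(\bar\Sigma+\rho)$ with $|f_1|_\flat,|f_2|_\flat\lesssim a$. Every series of $\flat$-norm $O(\rho a)$ has this form. The bound on $Y$ yields

$$\begin{gathered}V=\mathcal S(ZwQ^\top+QwZ^\top)+\mathcal F(\ell^3\zeta^2)=\mathcal F(\zeta),\\ S-QwQ^\top=(\bar\Sigma+\rho)\Psi,\qquad |\Psi|_\flat\lesssim\ell^3\zeta.\end{gathered}\tag{8}$$

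**Step 2: The Next Decomposition.** Put $\tilde L=(I+\eta H)L(I+\eta h)^{-1}=Q+\tilde Z$. Since $\eta\le\zeta$,

$$\tilde Z=Z+\eta(H^0Z-Zh+DQ)+O(\eta\theta\upsilon\zeta).$$

Define

$$g=\eta(Q^\top\tilde L)^{-1}Q^\top DK,\qquad K'=(I+\eta H)K-\tilde Lg,\qquad \tilde O=O+\alpha_0\Lambda'^{-1}g.$$

Then $\Phi'=\tilde L\Lambda'\tilde O+\alpha_0K'$, $Q^\top K'=0$ and $|g|\lesssim\eta\theta\upsilon$. Since $|KO^\top|\lesssim\ell^{-16}$, the series $c=\tilde O\Gamma\tilde O^\top-I$ satisfies $|c|\lesssim\eta\theta\ell^{-36}$.

We next restore triangularity and orthonormality. Let $\mathcal D$ multiply entry $(i,j)$ by $\exp(-|\log\Lambda'_i-\log\Lambda'_j|)$. This map has norm at most two, because $e^{-|a-b|}=\mathbb E\cos(\phi(a-b))$ for a Cauchy variable $\phi$.

For $u$ strictly upper triangular and $v$ lower triangular, set

$$l=v-(\mathcal Du)^\top,\qquad e=l+\mathcal Du,\qquad \tilde e=u+\mathcal Dl=\Lambda'e\Lambda'^{-1}.$$

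With $\tilde x=Q^\top\tilde Z$, consider the equations

$$u=-\mathrm{up}(\tilde x+\tilde x\tilde e),\qquad v=\mathrm{low}(c-ee^\top).$$

We have $|\tilde x|\lesssim\zeta$ and $\mathrm{up}(\tilde x)=\eta\,\mathrm{up}(Q^\top DQ)+O(\ell\eta\theta\upsilon\zeta)$. The equations therefore define a contraction on a ball of radius $O(\ell\eta\theta\upsilon)$. Its fixed point satisfies

$$u=-\eta\,\mathrm{up}(Q^\top DQ)+O(\eta\theta\ell^{-35}),\qquad v=O(\eta\theta\ell^{-35}).$$

The first equation says that $(I+\tilde x)(I+\tilde e)$ is lower triangular. The second says that $(I+e)(I+e)^\top=I+c$. Thus $L'=\tilde L(I+\tilde e)$ and $O'=(I+e)^{-1}\tilde O$ give the required decomposition.

The increments of $O$ have norm $O(\ell\eta\theta\upsilon)$, so (4) gives $|O'-Q^\top|\lesssim\ell^{-17}$. Also,

$$K'=(I-\eta\bar Qh\bar Q^\top)K+O(\eta\theta\upsilon).$$

Any product of these deterministic factors equals $I-\bar Qd\bar Q^\top$ with $0\preceq d\preceq I$, and so has norm at most two. Hence, for such a $d$,

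$$K'=I-QQ^\top-\bar Qd\bar Q^\top+O(\ell^2\upsilon).$$

This proves the last two bounds in (6).

**Step 3: The Bound on $Z$.** Put $x=Q^\top Z$, $y=\bar Q^\top Z$ and $Z_-=Z-Qx$. Step 2 gives, up to errors $O(\eta\theta\ell^{-35})$,

$$\begin{aligned}x'&=x+\eta\big(hx-xh+\mathcal T(Q^\top DQ)\big),\\ Z_-'&=Z_-+\eta\big(-\bar Qhy-Z_-h+(I-QQ^\top)DQ\big).\end{aligned}$$

Here $\mathcal T$ multiplies entry $(i,j)$ by $1+w'_i/w'_j$ if $i>j$, by $1$ if $i=j$, and by $0$ otherwise. It has norm $O(\ell)$ and satisfies $\mathcal T(xw'+w'x^\top)=w'x+xw'$.

Since $D$ is symmetric and $JDJ=-D$, the series $\bar Q^\top DQ$ is antisymmetric. The imbalance $\iota=y+y^\top$ therefore obeys

$$\iota'=(I-\eta h)\iota(I-\eta h)+O(\eta\theta\ell^{-35}).$$

It starts at zero, so $|\iota|\lesssim\ell^{-33}$.

Substitute $D=N-V$ and (8). The linear part of $VQ$ is $Zw+Qwx^\top-\bar Qwy^\top$. Using $|w'-w|\lesssim\eta\theta$ and $\bar Qw\iota=\mathcal F(\ell^{-33})$, we get

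$$\begin{aligned}x'&=x+\eta\big((\Sigma-2w)x-x\Sigma\big)+\eta\mathcal F(\ell^{-33}),\\ Z_-'&=Z_--\eta(\bar\Sigma Z_-+Z_-\Sigma)+\eta\mathcal F(\ell^{-33}).\end{aligned}$$

Unroll these recursions. The forcing at time $s$ is propagated by the kernel

$$\mathsf k_s(i,j)=\prod_{s<s'\le t}\big(1-\eta d_{s'}(i,j)\big).$$

For $x$, we have $d_s=\sigma_j-\sigma_i+2w_{s,i}$, and the kernel is restricted to $j\le i\le r$. For $Z_-$, we have $d_s=\sigma_i+\sigma_j$.

The kernels $(\sigma_i+\rho_s)\mathsf k_s$ and $(\sigma_j+\rho_s)\mathsf k_s$ are products of positive affine functions of $\sigma_j$, so their rows are unimodal. In both cases, $d_s\in[0,3]$ is nondecreasing in $s$, and $\sigma_i,\sigma_j\le d_s+\rho_s$. The entries of these kernels are therefore

$$O\Big(\rho_s+\frac1{1+\eta(t-s)}\Big).$$

By (4), the sum of these bounds over $s$, multiplied by $\eta$, is $O(\ell^5)$. Lemma 11 now gives

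$$|Z'|\lesssim\ell|Z_0|+\ell^6\ell^{-33}\lesssim\zeta/\ell .$$

**Step 4: The Bound on $V$.** We have $S'=(I+\eta H)S(I+\eta H)$, and $QwQ^\top$ satisfies the same recursion with $H^0$. Put $\bar w=QwQ^\top+\bar Qw\bar Q^\top$ and $\delta S=S-QwQ^\top$. Then

$$V'=V+\eta(D\bar w+\bar wD)+\eta\mathcal S(H\,\delta S+\delta S\,H)+O(\eta^2\theta^2),$$

where the error is measured in the $\flat$-norm. Now use (8), $|\bar\Sigma-\bar w|\lesssim\theta$, and $\rho V=\mathcal F(\ell^3\zeta\theta)$. This gives

$$V'=V-\eta(\bar\Sigma V+V\bar\Sigma+\rho V)+\eta\mathcal F(\ell^3\zeta\theta).$$

By (8), the block $\Pi_{r+1}V'\Pi_{r+1}$ has $\flat$-norm $O(\rho\zeta)$.

On the other blocks, unroll the recursion with $d_s=\sigma_i+\sigma_j+\rho_s\ge\sigma_r+\theta_s$. By (4), half of this damping absorbs the ratio $\theta_s/\theta_{t+1}$. Hence

$$\frac{\theta_s}{\theta_{t+1}}\,d_s\mathsf k_s\lesssim\frac1{1+\eta(t-s)}+\rho_s\exp\Big(-\frac\eta2\sum_{s<s'\le t}\rho_{s'}\Big).$$

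The sum of the right side over $s$, multiplied by $\eta$, is $O(\ell)$. Lemma 11 gives

$$|V'|_\flat\lesssim\ell^5\zeta\,\theta_{t+1}=\upsilon\theta_{t+1}/\ell.$$

Since $\ell$ is large, the induction closes. ∎

### A.4 From the Series to Gradient Descent

Let $Y$ be a fixed series, and evaluate its homogeneous parts at the actual random objects. Proposition 10, Minkowski's inequality and Markov's inequality give

$$\|Y_j\|\le2^{1-j}|Y|\qquad\text{for all }j\le4\ell^3,\tag{9}$$

with failure probability at most $4\ell^32^{-p}$. We apply (9) to a bounded number of series at each time. Since $T\le e^{3\ell}$, the total failure probability is below $\alpha/2$. We also assume the event of Lemma 4 and $\|\Omega\|_F^2\le4n$. Together, these fail with probability below $\alpha/2$.

Let $\hat\Phi_t$ and $\hat L_t$ be the truncations at degree $\ell^3$. Compute $\hat S_t$ and $\hat H_t$ from $\hat\Phi_t$ by (5), and put $\hat X_t=\hat\Phi_t\Omega$.

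The series $\hat S_t$, $\hat H_t$, $\hat H_t\hat\Phi_t$ and $\hat L_tw_t\hat L_t^\top$ have norm $O(1)$ and degree at most $4\ell^3$. They agree with their untruncated versions through degree $\ell^3$. By (9), their higher-degree parts evaluate to $O(2^{-\ell^3})$. Thus (6) and (7) give

$$\begin{gathered}\|\hat X_{t+1}-(I+\eta\hat H_t)\hat X_t\|_F\lesssim\eta\sqrt n\,2^{-\ell^3},\qquad \|\hat H_t\|\lesssim\theta_t,\qquad \|\hat L_t-Q\|\lesssim\zeta,\\ \|\mathcal S(\hat S_t-Qw_tQ^\top)\|\lesssim\upsilon\theta_t,\qquad \|\hat S_t-\hat L_tw_t\hat L_t^\top\|\lesssim n\alpha.\end{gathered}\tag{10}$$

The Hessian of (1) in the direction $\Delta=(\Delta_F,\Delta_G)$ is

$$\frac1m\sum_i\langle A_i,\Delta_FG^\top+F\Delta_G^\top\rangle^2-2\langle R,\Delta_F\Delta_G^\top\rangle .$$

By (10), $\hat X_t$ is a bounded matrix of rank at most $r$ plus a matrix of norm $O(\sqrt{n\alpha})$. Apply Lemma 4 to the first part, and $|\langle A_i,Y\rangle|\le n\|Y\|_F$ to the second. At $\hat X_t$, the sum of squares is then $O(\|\Delta\|_F^2)$. The remaining term is $O(\theta_t\|\Delta\|_F^2)$.

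The Hessian is $O(n^2)$-Lipschitz near $\hat X_t$. Within Frobenius distance $\varepsilon/n^2$ of $\hat X_t$, its eigenvalues therefore lie in $[-C\theta_t,C]$, and the GD map is $(1+C\eta\theta_t)$-Lipschitz. Induction from $X_0=\hat X_0$ gives

$$\|X_t-\hat X_t\|_F\le e^{O(\ell^2)}\,\eta T\sqrt n\,2^{-\ell^3}\le\alpha^2 .$$

The upper right block of $\mathcal S(X_tX_t^\top)$ is $F_tG_t^\top$. So (10) gives the first condition of Definition 5. It also gives, with errors in spectral norm,

$$F_tG_t^\top=(U_\star+O(\zeta))\,w_t\,(V_\star+O(\zeta))^\top+O(n\alpha),$$

which implies the second condition. ∎

## B Proof of Proposition 10 for Pauli Measurements

We use the identities

$$W_{x,z}W_{x',z'}=(-1)^{z\cdot x'}W_{x+x',z+z'},\qquad W_{x,z}^\top=(-1)^{z\cdot x}W_{x,z}.\tag{11}$$

For Pauli matrices $P$ and $W$, they give $PWP^\top=\chi(P,W)W$. The signs $\chi(P,\cdot)$ run through all characters of the label group $\mathbb F^2$. Checking on the Pauli basis shows that $n\langle W,Y\rangle W=\sum_P\chi(P,W)PYP^\top$. With $A_i=\sqrt n\,W_i$, we obtain

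$$\mathcal E(Y)=\frac1m\sum_i\sum_P\big(\chi(P,W_i)-\mathbf 1[P=I]\big)PYP^\top.\tag{12}$$

### B.1 A Bound from Self-Dual Codes

Consider a product of $c$ traces, each of the form $\mathrm{tr}(g_lB_l\,g_{l+1}B_{l+1}\cdots)$, with $s$ factors $g_lB_l$ in total. Each $B_l$ is an $n\times n$ matrix of rank at most $r$ and norm at most one.

Each *gap* $g_l$ is a product of fixed Pauli matrices and of variable ones $P_1,\dots,P_e$ or their transposes. Every variable occurs exactly twice. The *gap graph* has the gaps as vertices, and each variable gives an edge between the gaps in which it occurs.

**Lemma 13.** *Suppose the gap graph is a forest. Let the labels of $(P_1,\dots,P_e)$ range over $\mathcal U\otimes\mathbb F^2$, where $\mathcal U\subseteq\mathbb F_2^e$ is a subspace of dimension $d$. Then the sum of the product of traces over these labels, weighted by any character, has absolute value at most $(nr)^dr^c$.*

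*Proof.* Parameterize the labels by $x,z\in\mathbb F^d$. Ignoring fixed factors, the gaps have labels $(\partial x,\partial z)$ for a linear map $\partial:\mathbb F_2^d\to\mathbb F_2^s$. This map is injective because the incidence map of a forest is injective.

Commute the fixed Pauli matrices into the $B_l$. This only changes the character. Since $\partial$ has a left inverse, the character is a product of characters of the gap labels. Each of these is realized by conjugating a gap by a fixed Pauli matrix, which we again absorb into the $B_l$. We may thus assume that there are no fixed factors and no character.

**Reduction to a Code.** By (11), writing every gap as $W_{(\partial x)_l,(\partial z)_l}$ produces a total sign $(-1)^{z^\top\Theta x}$.

Describe each occurrence of a variable by its linear form $f\in\mathbb F_2^d$. Then $\Theta$ contains a term $ff'^\top$ whenever $f$ precedes $f'$ in one gap, and a symmetric term for each transpose. Every variable occurs twice, so over $\mathbb F_2$,

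$$\Theta+\Theta^\top=\partial^\top\partial.\tag{13}$$

Let $a_l,b_l$ be the row and column indices of $g_l$, and let $l^+$ be the successor of $l$ in its trace. Summing over $z$ leaves

$$n^d\sum_{(a,b)\in\mathcal C\otimes\mathbb F}\ \prod_lB_l(b_l,a_{l^+}),\qquad \mathcal C=\{(b+\partial x,\,b):\ \partial^\top b=\Theta x\}\subseteq\mathbb F_2^{2s}.$$

Since $\partial^\top$ is onto, $\dim\mathcal C=s$. By (13), any two codewords are orthogonal. Hence $\mathcal C$ is self-dual.

**Reduction to an Operator Product.** Order the coordinates as $a_1,b_1,a_2,b_2,\dots$. Call a position a *start* if it is the first nonzero position of some codeword. Call it an *end* if it is the last nonzero position of some codeword.

There are $s$ starts and $s$ ends. No position is both, since the two codewords would then have inner product one. So each position is exactly one of the two.

Let $\mathcal C_I$ denote the codewords supported in $I$, and define the state spaces

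$$\mathcal Z_j=\mathcal C/(\mathcal C_{\le j}\oplus\mathcal C_{>j}).$$

At a start $j$, we have $\mathcal C_{\le j}=\mathcal C_{<j}$. The map $[v]\mapsto([v],v_j)$ is then an isomorphism $\mathcal Z_j\cong\mathcal Z_{j-1}\times\mathbb F_2$. Symmetrically, at an end, $\mathcal Z_{j-1}\cong\mathcal Z_j\times\mathbb F_2$.

Two codewords with the same state at $j$ can be spliced there. So the paths allowed by these identifications correspond exactly to codewords.

After tensoring with $\mathbb F$, consider the Euclidean space of functions of the state. Up to permutations of coordinates, a start adds a tensor factor $\mathbb R^n$ and an end removes one. A unit vector placed at one position therefore acts as a contraction.

In each trace, expand the last $B_l$ into at most $r$ rank-one terms. This costs a factor $r^c$. Every other $B_l$ occupies two consecutive positions $(b_l,a_{l+1})$, and acts as follows.

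- For (end, start), it acts on one tensor factor, with norm at most $1$.
- For (start, start) or (end, end), it is inserted or contracted as a vector, with norm at most $\|B_l\|_F\le\sqrt r$.
- For (start, end), it is a sum of at most $r$ contractions, with norm at most $r$.

Thus we lose a factor $\sqrt r$ for each $b_l$ that is a start and for each $a_l$ that is an end.

If $b_l$ is a start, some vector $a+b$ in the image of $\partial$ has its first nonzero entry at $l$. This happens for at most $d$ indices. Likewise, at most $d$ of the $a_l$ are ends. The total bound is $n^dr^dr^c$. ∎

### B.2 The Moment Computation

Let $\mathsf w$ have degree $j\ge1$, and put $\Delta=pj$. We have

$$\|\mathsf w\|^p\le\sum_{a=1}^{2n}\mathrm{tr}\big((\mathsf w\mathsf w^\top)^{p/2}e_ae_a^\top\big).$$

It therefore suffices to bound the expected trace of a thin word of degree $\Delta$.

Multiply out adjacent constants, and expand into $n\times n$ blocks. This gives at most $C^\Delta$ terms. Substitute (12) and the definition of $\mathcal N$. Each term becomes a string of low-rank contractions and blocks of $\Xi$, separated by gaps.

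**The Gap Graph.** Let each $\Xi$ mark its two neighboring gaps. Every word has three properties.

1. Its gap graph is a forest, with at most one mark in each component.
2. The components of its first and last gaps are unmarked.
3. If the word is thin, these two components are different.

These follow by induction on the rules. A product identifies end gaps of two disjoint graphs. The operation $\mathcal H$ joins two different unmarked components by an edge. The operation $E\,\Xi\,E'$ marks two unmarked components, neither of which contains an outer end.

Taking the trace of a thin word identifies its two end gaps, and so preserves property 1.

**Averaging over the Initialization.** Suppose there are $h\ge1$ letters $\Xi$. By Wick's formula, their expectation is a sum over pairings of the $2h$ marks in which no letter is paired with itself.

A pairing has weight at most $k^{c'-h}$, where $c'\le h/2$ counts the cycles formed by the pairs and the letters. It reconnects the rest of the string into $c$ traces, possibly reversing some segments. Paired gaps are merged, and the gap graph remains a forest by property 1.

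Consider the graph whose vertices are the $c'$ cycles and the $c$ traces, and whose edges are the $h$ pairs. It is connected, so $c+c'\le h+1$. Since $r/k\le\beta^2$,

$$r^ck^{c'-h}\le r(r/k)^{h-c'}\le r\beta^h.$$

If $h=0$, there is one trace, and the same bound holds.

**Averaging over the Measurements.** Partition the remaining letters according to their sample index. Each class has at most $m$ choices of index. Singleton classes contribute zero, as do classes with exactly one noise letter.

Expand the differences in (12), at a cost of at most $2^\Delta$. Consider a class with $u$ letters $\mathcal H$ and $v$ letters $\mathcal N$.

- If $v=0$, averaging over $W_i$ forces the labels of its variables to sum to zero. They range over a space of dimension at most $u-1$. Including its share of the bound in Lemma 13, the class contributes at most
$$m^{1-u}(nr)^{u-1}\le\beta^{2(u-1)}\le\beta^u.$$
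- If $v\ge2$, fix $W_i$. It supplies only a character and fixed Pauli factors. The class contributes at most
$$m^{1-u-v}(nr)^u(\nu\sqrt n/\varepsilon)^v\le\beta^{u+v}.$$

Here Lemma 13 is applied once, with $\mathcal U$ the direct sum of the spaces of all classes.

There are at most $(2\Delta)^\Delta$ choices of pairing and partition. Hence $\mathbb E\|\mathsf w\|^p\le2nr(C\Delta\beta)^\Delta$. Since $\Delta\le8\ell^5$ and $(2nr)^{1/p}\le2$, the proposition follows. ∎

## C Proof of Proposition 10 for an Arbitrary Basis

Here $\Xi=0$ and $\mu nr^{3/2}/m\le\beta^2$. Expand into $n\times n$ blocks, at a cost of $C^j$. The blocks are generated by constants, the noise letter $\frac1{m\varepsilon}\sum_i\xi_iA_i$, products, transposes, and $\mathcal E$ applied to thin words. We enlarge this class by allowing every deterministic contraction as a word of degree zero.

For $S\subseteq[m]$, let $\mathsf w(S)$ use only the samples in $S$. Thus $\mathcal E(Y)$ becomes $\frac1m\sum_{i\in S}(\langle A_i,Y\rangle A_i-Y)$, and the noise letter is restricted similarly.

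Put $q=8\ell^5$ and $b=\ell^{-32}$. We prove by induction on $j\le4\ell^3$ that

$$\big\|\,\|\mathsf w(S)\|\,\big\|_{L^{q/j}}\le b^j\qquad\text{for all }S\text{ and all words of degree }j.\tag{14}$$

This suffices, since $q/j\ge p$ and $Cb\le\gamma/4$.

We use the matrix Bernstein inequality (Tropp, 2012) in moment form. Consider a sum of independent centered $n\times n$ matrices, each bounded by $B$, with variance parameter $v$. For $p'\ge\log(2n)$, its $L^{p'}$ norm is $O(\sqrt{p'v}+p'B)$.

This gives (14) for the noise letter, and Hölder's inequality gives it for products. It remains to treat $\mathsf w=\mathcal E(E)$, where $E$ is thin of degree $j-1$.

**Decoupling.** For a sample $\omega=(A,\xi)$, define

$$\varphi(\omega;S')=\frac1m\Big(\langle A,E(S'+\omega)\rangle A-E(S'+\omega)\Big).$$

Let $I$ contain each element of $S$ independently with probability $\tau$. Then

$$P(\tau):=\sum_{i\in S}\mathbb E_I\,\varphi\big(\omega_i;S\setminus(I\cup\{i\})\big)=\frac1\tau\,\mathbb E_I\sum_{i\in I}\varphi(\omega_i;S\setminus I).$$

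This is a polynomial in $\tau$ of degree less than $j$, and $P(0)=\mathsf w(S)$.

Markov's polynomial inequality gives $\max_{[0,1]}\|P'\|\le2j^2\max_{[0,1]}\|P\|$ in any normed space. So $\|P(0)\|$ is at most twice the maximum over $\tau\ge1/(4j^2)$. Therefore

$$\|\mathsf w(S)\|_{L^{q/j}}\le8j^2\max_I\Big\|\sum_{i\in I}\varphi(\omega_i;S\setminus I)\Big\|_{L^{q/j}}.\tag{15}$$

Conditionally on the samples in $S'=S\setminus I$, the summands on the right are i.i.d.

**The Effect of One Sample.** Expand $E(S'+\omega)-E(S')$ by multilinearity. In each term, $u\ge1$ letters are replaced by a contribution of $\omega$. There are at most $(2j)^u$ terms with $u$ replacements. Treat $A/\sqrt{\mu n}$ as a contraction. There are three kinds of replacement.

- Replacing $\mathcal E(Y)$ by $\langle A,Y\rangle A/m$ gives a contraction times a scalar of size at most $(\mu nr/m)\|Y\|\le\beta^2r^{-1/2}\|Y\|$.
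- Replacing $\mathcal E(Y)$ by $-Y/m$ gives a factor $1/m$.
- Replacing a noise letter gives a factor at most $\beta/\sqrt m\le\beta^2$.

Each term therefore has norm at most $\beta^{2u}\Upsilon$. Here $\Upsilon$ is the maximum, over the $n^2$ values of $A$, of a product of norms of words of total degree $j-1-u$. Induction and Hölder's inequality give $\|\Upsilon\|_{L^{q/j}}\le2b^{j-1-u}$.

We also need the $L^2(\omega)$ norm of the inner product of the term with $A$. The trivial bound loses a factor $r\sqrt{\mu n}$. We distinguish three cases.

- Suppose all replacements are of the first kind. The argument $Y$ of an innermost replacement does not depend on $A$. So $\|\langle A,Y\rangle\|_{L^2}\le\sqrt r\|Y\|$, in place of $r\sqrt{\mu n}\|Y\|$. The net loss is $\sqrt r$, and the bound is $\beta^{2u}\Upsilon$.
- Suppose there is a replacement of the second kind, or at least two of the third. Then the trivial bound already gives $\beta^{2u}\Upsilon$.
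- Otherwise, exactly one noise letter is replaced. The trivial bound gives $\sqrt r\,\beta^{2u}\Upsilon$, and the term has mean zero given $A$.

Let $\Delta$ be the sum of $\beta^{2u}\Upsilon$ over all terms. Then $\|\Delta\|_{L^{q/j}}\lesssim j\beta^2b^{j-2}$.

**Conclusion.** Bessel's inequality gives $\|\mathbb E f(A)A\|_F\le\|f\|_{L^2}$. Together with $\mathbb E\langle A,E(S')\rangle A=E(S')$, this bounds the conditional mean of the sum in (15) by $2\Delta$.

Put $\Delta'=\|E(S')\|+\Delta$. The summands have norm $O(\beta^2\Delta')$, and the variance parameter is $O((\mu nr/m)\Delta'^2)$. Matrix Bernstein and (15) yield

$$\|\mathsf w(S)\|_{L^{q/j}}\lesssim j^2\big(j\beta^2b^{j-2}+q\beta b^{j-1}\big)\lesssim b^j/\ell .$$

This proves (14). ∎

## D Proof of Theorem 8

**Construction.** Put $r_1=r/2$, and let $y$ range over a binary vector space of size $r_1$, with characters $\chi_a$. Split $y$ into two halves and set $\psi(y)=(-1)^{y_1\cdot y_2}$. Then

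$$\sum_a\psi(a)\chi_a=\sqrt{r_1}\,\psi .$$

Let $s$ and $\phi$ be signs. The functions

$$\sqrt2\,\mathbf 1[s=1]\chi_a(y),\qquad \sqrt2\,\mathbf 1[s=-1]\chi_a(y),\qquad \phi\chi_a(y),\qquad s\phi\psi(y)\chi_a(y)$$

form an orthonormal basis for the uniform measure on $(s,\phi,y)$. Multiply them by the characters of additional bits. This gives an orthonormal basis $f_1,\dots,f_n$ on a set of $n$ points, with $|f_j|\le\sqrt2$.

The measurement basis consists of the matrices $\sqrt n\,\mathrm{diag}(f_j(\omega))_j$, one for each point $\omega$, and the matrices $\sqrt n\,W_{x,z}$ with $x\ne0$. It is $2$-incoherent.

Let $I_1$ and $I_2$ index the first and fourth displayed families, and let $v$ index the function $\phi$. Take $M^\star$ diagonal, with entries $1$ on $I_1$, entries $\varepsilon\psi(a)$ on $I_2$, and zeros elsewhere.

**Dynamics.** The product and the residual stay diagonal. Coordinatewise,

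$$F_tG_t^\top=\mathrm{diag}(a_t^2-b_t^2),\qquad a_{t+1}=(1+\eta R_t)a_t,\qquad b_{t+1}=(1-\eta R_t)b_t,$$

with $a_0=b_0=\alpha/\sqrt2$. Let $e_t$ be the diagonal of $M^\star-F_tG_t^\top$. Then

$$R_t=Ce_t,\qquad C=\frac nm\sum_if(\omega_i)f(\omega_i)^\top,\qquad \|C\|\le n^2,$$

where the sum runs over the diagonal samples.

Let $N_y$ be the set of diagonal samples with $s=1$ and a given $y$. By the Chernoff and Chebyshev inequalities, with probability at least $0.9$,

$$\min_y|N_y|\ge\frac m{2nr},\qquad \Big|\sum_is_i\Big|\le10\sqrt{\frac mn},\qquad B:=\sum_y\frac{\big(\sum_{i\in N_y}\phi_i\big)^2}{|N_y|}\ge\frac{r_1}2.$$

For the last bound, condition on the sets $N_y$. The summands are then independent, with mean one and variance at most two. Note that the range of $m$ forces $r\ge\ell^6$.

In the basis of indicators of $y$, the block $C_{11}$ on $I_1$ is diagonal. This gives

$$C_{11}\succeq I/2,\qquad C_{v1}C_{11}^{-1}C_{1v}=nB/m.$$

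**Contradiction.** Suppose GD tracks the ideal trajectory. Then $\|R_t\|\lesssim n^3\theta_t$, so $\sum_t\eta^2\|R_t\|^2\lesssim\varepsilon$. It follows that $a_{t,j}b_{t,j}\asymp\alpha^2$ and $|\log a_{t,j}|\lesssim\ell$. Over any time interval, $\log a_{t,j}$ changes by $\sum\eta R_{t,j}+O(\varepsilon)$.

Consider the window $1/(2\eta\varepsilon)\le t\le1/(\eta\varepsilon)$. There, $w_{t,i}=O(\alpha^2)$ for $i>r_1$. Tracking then forces the entries of $F_tG_t^\top$ to be $1+O(\ell\varepsilon)$ on $I_1$, and $O(\ell n\alpha)$ elsewhere. Denote averages over the window by bars. The preceding paragraph gives

$$|\bar R_j|\lesssim\ell\varepsilon^2\quad(j\in I_1),\qquad |\bar R_v|\lesssim\ell\varepsilon.\tag{16}$$

The part of $M^\star$ on $I_2$ corresponds to the function $\varepsilon\sqrt{r_1}\,s\phi$. On the support of the functions in $I_1$, this equals $\varepsilon\sqrt{r_1}f_v$. Up to errors $O(n^4\alpha)$, we therefore have

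$$\bar R_{I_1}=C_{11}\bar e_{I_1}+\varepsilon\sqrt{r_1}\,C_{1v},\qquad \bar R_v=C_{v1}\bar e_{I_1}+\varepsilon\sqrt{r_1}\,\frac nm\sum_is_i .$$

Eliminate $\bar e_{I_1}$, using (16) and $\varepsilon=n^{-3}$. This gives

$$\bar R_v=\varepsilon\sqrt{r_1}\,\frac nm\Big(\sum_is_i-B\Big)+O(\varepsilon).$$

Since $\sqrt{m/n}\le r^{3/4}$, the term $B$ dominates. Hence $|\bar R_v|\gtrsim\varepsilon nr^{3/2}/m\ge\ell^2\varepsilon$, which contradicts (16). ∎

## E Proof of Theorem 9

Assume tracking and the event of Lemma 4. At time $t_0$, exactly $r$ singular values exceed $\sqrt\alpha$. After truncation, $E=M^\star-FG^\top$ satisfies $\|E\|_F\lesssim\sqrt r\,\varepsilon$.

Consider the region where $F$ and $G$ have all singular values in $[\sqrt{\sigma_r}/2,\,2]$ and $\|E\|_F\le\sigma_r/(4n^2)$. By Lemma 4, $\mathcal L\asymp\|E\|_F^2$ and $\|\nabla^2\mathcal L\|\lesssim1$ there.

Let $P$ and $P'$ project onto the orthogonal complements of the column spaces of $F$ and $G$. Then $PEP'=PE(M^\star)^+EP'$, and so

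$$\tfrac12\|E\|_F^2\le\langle R,E\rangle\le\|R-PRP'\|_F\|E\|_F+n^2\|E\|_F^3/\sigma_r .$$

It follows that

$$\|\nabla\mathcal L\|_F^2\gtrsim\sigma_r\|R-PRP'\|_F^2\gtrsim\sigma_r\mathcal L.$$

Each step therefore multiplies $\mathcal L$ by at most $1-c\eta\sigma_r$, and has length $O\big((\sqrt{\mathcal L_t}-\sqrt{\mathcal L_{t+1}})/\sqrt{\sigma_r}\big)$. The total length is $O(\varepsilon\sqrt{r/\sigma_r})$, which is much less than $\sqrt{\sigma_r}$. The iterates stay in the region, and the claim follows. ∎
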